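# Prior-by-Prior Updating and the Limits of Likelihood-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When information sources are ambiguous, prior-by-prior updating can leave the state ambiguous forever. We ask whether another updating rule can do better. We consider all rules that depend only on the set of likelihood functions of the data, up to scale. This class includes maximum-likelihood updating and its usual variants. Take an identified source with finitely many states, signals, and full-support models. For almost every distribution of signals, any rule in the class that discards a state retained by prior-by-prior updating also discards the *true* state in a second environment, where each source almost reveals it. In the Gaussian model of Reshidi, Thereze, and Zhang (2022) with observable signals, any rule in the class that retains the truth for all identified sources must retain their entire limit interval, in almost every state. For finite sources we also determine, up to boundary cases, what a rule can learn if it sees each source's likelihood functions separately.

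## 1 Introduction

A buyer reads a long list of independent reviews. She knows that each reviewer is right between 60 and 70 percent of the time, and she knows nothing else about them. The majority opinion will eventually be correct. Yet if she updates each of her beliefs by Bayes' rule, she may never become confident. One belief treats the favorable reviewers as the accurate ones, another does the opposite, and the two can reach opposite conclusions however many reviews she reads.

Reshidi, Thereze, and Zhang (2022), henceforth RTZ, establish this phenomenon for Gaussian signals of ambiguous precision. They show that a whole interval of states survives in the limit, and they single out the updating rule as the assumption that drives the result. This suggests a remedy: the decision-maker should abandon beliefs that fit the data poorly. In the buyer's problem, the remedy works.

We show that, within a large class of rules, every such success comes with a failure elsewhere. We call a rule *likelihood-based* if its output depends only on the set of likelihood functions of the observed data, up to a common scale. On finite experiments this is equivalent to one axiom: if a coin toss determines which experiment is run, the experiment that was not run is irrelevant. We impose no continuity, monotonicity, or functional form. We call a rule *sound* if it does not discard the true state in the long run, whenever the state is identified.

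Our first result concerns identified sources with finitely many states, signals, and full-support models. Suppose a state survives prior-by-prior updating with a strictly positive margin. We construct a *twin* source for which that state is true, and whose accumulated likelihood sets have asymptotically the same distribution as the original ones. Learning from the twin ought to be easy. Each signal announces the state correctly with probability close to one, and the only ambiguity is whether two rare signals have been interchanged. Nevertheless, a likelihood-based rule that discards the state in the original problem discards it in the twin. Thus, outside a null set of signal distributions, **a sound likelihood-based rule can discard a state if and only if prior-by-prior updating does.**

Our second result treats RTZ's model with observable signals. For any shift smaller than the half-width of their interval, we build an identified twin that imitates their model with the state shifted by that amount. One twin works for all states at once. Consequently, in almost every state, every sound likelihood-based rule retains the whole interval. The result also gives an objective justification for their generically incorrect estimate. Among likelihood-based estimates that converge to a constant, its limit uniquely minimizes the worst limiting loss across these twins.

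Finally, we let the rule see the likelihood set of each source separately. For finite sources we again characterize, up to boundary cases, the states that can be soundly discarded. Such rules can improve on prior-by-prior updating, but they too can be unable to learn an identified state.

**Related Literature** The closest work besides RTZ is Cheng (2026). He shows by example that maximum-likelihood updating and related rules can eliminate the true process, and he connects this to the incidental-parameter problem of Neyman and Scott (1948). He also proposes frequency-based revisions that retain the truth and remove the ambiguity in RTZ's model. Those revisions are not likelihood-based in our sense. Our results cover all likelihood-based rules and locate the boundary of what they can soundly learn. Che, Li, and Luo (2026) study a different alternative, an ex-ante minimax-regret rule.

Grove and Halpern (1998) and Pires (2002) axiomatize prior-by-prior updating. Seidenfeld and Wasserman (1993) study its tendency to dilate beliefs, Gong and Meng (2021) compare it with other rules, and Martin (2022) shows that it has a frequentist validity property. Owhadi, Scovel, and Sullivan (2015) show that small perturbations of a model, concentrated on the observed data, can move posteriors drastically. Our twins use perturbations of this kind. What we add is that the long-run caution of prior-by-prior updating is necessary for soundness.

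Our axiom adapts the conditionality principle of Birnbaum (1962), and Lemma 1 adapts an argument of Evans, Fraser, and Monette (1986). Robins and Ritov (1997) exhibit a conflict between the likelihood principle and uniform consistency in an infinite-dimensional model. Here the conflict involves pointwise consistency and finite i.i.d. signals, and it arises because beliefs are a set.

## 2 Setup

The state space $\Theta$ is either finite, with at least two elements, or equal to $\mathbb R$. The prior $P_0$ has full support, and it is normal when $\Theta=\mathbb R$.

An *experiment*, or *source*, is a pair $E=(X,\mathcal F)$. Here $X$ is a standard Borel space of signals and $\mathcal F$ is a set of *models*. Each model is a strictly positive density $f(x|\theta)$ with respect to a common $\sigma$-finite measure. The experiment is *finite* if $\Theta$, $X$, and $\mathcal F$ are finite. When $\Theta$ is finite, we consider only finite experiments.

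The decision-maker observes $N$ conditionally independent sources, each of which may follow any model. She therefore faces the experiment

$$E^N=\big(X^N,\ \{f_1\otimes\cdots\otimes f_N: f_i\in\mathcal F\}\big).$$

The source is *identified* if some sequence of estimators converges in probability to the state, in every state and under every sequence of models.

**Belief Updating** An *updating rule* $U$ assigns a nonempty set of posteriors $U(E,x)\subseteq\Delta(\Theta)$ to each experiment and signal. We assume that the events we define from $U$ are measurable. The *likelihood set* of a signal is

$$L_E(x)=\{f(x|\cdot):f\in\mathcal F\}.$$

Its *evidence* $\Lambda_E(x)$ is this set up to multiplication by one positive constant. The evidence thus records how well each model fits the signal relative to the others.

**Definition 1.** *A rule is likelihood-based if $U(E,x)$ depends only on $\Lambda_E(x)$.*

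Prior-by-prior updating returns the posteriors proportional to $P_0\ell$, for $\ell\in L_E(x)$, and so is likelihood-based. So are maximum-likelihood updating (Gilboa and Schmeidler, 1993), the likelihood-ratio test of Epstein and Schneider (2007) applied to profiles of models, and relative maximum-likelihood updating with a fixed parameter (Cheng, 2022).

The class has a simple foundation. Say that $(X,\mathcal F)$ is a *branch* of $(X',\mathcal F')$ if there are an injection $\iota:X\to X'$ and a constant $c\in(0,1]$ such that

$$\{f'(\iota(\cdot)|\cdot):f'\in\mathcal F'\}=\{cf:f\in\mathcal F\}.$$

The larger experiment then runs the smaller one with a known probability $c$, which depends on neither the state nor the model.

**Assumption 1.** *If $E$ is a branch of $E'$, then $U(E,x)=U(E',\iota(x))$.*

The assumption holds if the names of signals do not matter, a known coin is processed by Bayes' rule, and seeing the coin before the signal is the same as seeing them together.

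**Lemma 1.** *On finite experiments, a rule satisfies Assumption 1 if and only if it is likelihood-based.*

With continuous signals, we impose Definition 1 directly.

**Soundness** Suppose the signals of $E$ are in fact i.i.d. with distribution $Q$. The rule *drops* $\theta$ under $(E,Q)$ if there are an open set $O\ni\theta$ and a number $a<1$ such that

$$\Pr\Big(\sup_{p\in U(E^N,x^N)}p(O)\le a\Big)\longrightarrow1. \tag{1}$$

It *rules out* $\theta$ if, for some open $O\ni\theta$, (1) holds for every $a>0$. It *retains* the states that it does not drop.

**Definition 2.** *A rule is sound if, for every identified source $E$ and each of its models $f$, it retains $\theta$ under $(E,f(\cdot|\theta))$ for $P_0$-almost every $\theta$.*

Soundness does not require learning. It asks only that the truth remain a possibility. Prior-by-prior updating is sound because its output contains the posterior of the true model, which is consistent in almost every state (Doob, 1949).

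## 3 Asymptotic Beliefs

### 3.1 Two Examples

Let $\Theta=\{0,1\}$, with a uniform prior.

**Example 1: Reviews** Each source reports the state correctly with probability either $0.6$ or $0.7$. Suppose the state is $1$ and all accuracies are $0.6$. The belief that assigns accuracy $0.7$ exactly to the reports of $0$ concentrates on state $0$, because

$$0.4\log(7/3)>0.6\log(3/2).$$

Prior-by-prior updating therefore fails to learn. Maximum-likelihood updating succeeds. With $N_s$ reports of $s$, the best likelihood in state $1$ is $(7/4)^{N_1-N_0}$ times the best likelihood in state $0$.

**Example 2: Coded Reports** Each source sends a report together with a code drawn uniformly from $\{1,\dots,100\}$. In the baseline model, the report is correct with probability $0.99$. For each code there is one other model, in which the reports carrying that code are inverted.

Under every model, a report is correct with probability above $0.98$. Yet every signal has the same likelihood set, proportional to $\{(0.99,0.01),(0.01,0.99)\}$. The output of a likelihood-based rule cannot depend on the reports at all.

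Example 2 shows that no likelihood-based rule learns from every identified source. One could still hope for a rule that learns in Example 1 and remains undecided in harder cases. We show next that there is no such rule.

### 3.2 No Sound Rule Discards More

For a finite source, define the *margin* of $\theta$ at $Q\in\Delta(X)$ by

$$v(\theta,Q)=\max_{\sigma:X\to\Delta(\mathcal F)}\ \min_{t\ne\theta}\ \sum_{x,f}Q(x)\,\sigma(f|x)\log\frac{f(x|\theta)}{f(x|t)}.$$

As in RTZ, one may think of nature as assigning models to sources after seeing their signals. The margin measures how strongly nature can make the data favor $\theta$.

**Lemma 2.** *Let $E$ be finite and let signals be i.i.d. with distribution $Q$. The largest prior-by-prior posterior probability of $\theta$ converges almost surely to one if $v(\theta,Q)>0$, and to zero if $v(\theta,Q)<0$. If $E$ is identified, then $\{Q:v(\theta,Q)=0\}$ has Lebesgue measure zero in $\Delta(X)$.*

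Our main construction turns any such favorable reading of the data into the truth about another source.

**Theorem 1.** *Let $E$ be finite and $\varepsilon\in(0,1/2)$. For each $\theta$, let $Q_\theta$ have full support and satisfy $v(\theta,Q_\theta)>0$. There exist an integer $n$, a finite source $E'$, and a model $g$ of $E'$ with the following properties.*

1. *Each signal of $E'$ includes an announcement of a state. The announcement has the same distribution under all models, and it is correct with probability at least $1-\varepsilon$ in every state. In particular, $E'$ is identified.*
2. *Every other model of $E'$ is obtained from $g$ by interchanging two signals, each of which has probability at most $\varepsilon$ in every state.*
3. *For every $\theta$, the total variation distance between the distributions of the following two objects tends to zero as $k\to\infty$:*
   - *the evidence from $nk$ signals of $E$, drawn from $Q_\theta$;*
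   - *the evidence from $k$ signals of $E'$, drawn from $g(\cdot|\theta)$.*

We call $E'$ a *twin* of $E$. One signal of the twin stands for a block of $n$ original signals. A typical block drawn from $Q_\theta$ has an interpretation that overwhelmingly favors $\theta$. We make many copies of the block and let $g$ give almost all of them that interpretation. Each remaining interpretation is given to one copy. Since the decision-maker fears that two copies have been interchanged, every copy carries the full likelihood set of the block.

The difficulty is that atypical blocks need not favor $\theta$. Deleting them changes the distribution of the data, and over an infinite horizon a rule might detect the change. We therefore reweight the typical blocks so that the signal counts have *exactly* the original mean and covariance, in all states simultaneously. A local limit theorem then gives convergence in total variation. This is why no regularity of the rule is needed.

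**Theorem 2.** *Let $E$ be finite and identified, and let $Q$ have full support.*

1. *If $v(\theta,Q)>0$, there are a finite identified source $E'$ and a model $g$ of $E'$ such that every likelihood-based rule that drops $\theta$ under $(E,Q)$ also drops $\theta$ under $(E',g(\cdot|\theta))$. The same holds with "rules out" in place of "drops." Hence every sound likelihood-based rule retains $\theta$ under $(E,Q)$.*
2. *If $v(\theta,Q)<0$, prior-by-prior updating rules out $\theta$ under $(E,Q)$.*

The twin does not depend on the rule. For instance, there is a single twin of Example 1 that misleads every likelihood-based rule that learns in that example. In state $0$ of the twin, at least 99 percent of sources announce $0$ in the long run, and the rule becomes certain that the state is $1$.

### 3.3 Gaussian Signals

Now let $\Theta=\mathbb R$, and write $\phi_\rho$ for the density of $\mathcal N(0,1/\rho)$. The *Gaussian source* has models $\phi_\rho(x-\theta)$ for $\rho\in[\underline\rho,\overline\rho]$, where $0<\underline\rho<\overline\rho$. True precisions are i.i.d. from an arbitrary distribution $G$ on this interval. Signals are thus $\theta+e_i$, where $e_i$ has density $q=\int\phi_\rho\,dG(\rho)$.

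Let $d>0$ be the unique solution of

$$\overline\rho\,\mathbb E(e-d)^+=\underline\rho\,\mathbb E(d-e)^+. \tag{2}$$

RTZ's Theorem 1 states that the limits of prior-by-prior posteriors are the point masses on $[\underline m,\overline m]=[\theta-d,\theta+d]$.

A likelihood-based rule can learn from this source, for example by keeping only the posterior with the smallest variance. To show that such a rule is unsound, it is not enough to mislead it in one state, since each state has prior probability zero. The next theorem misleads it in every state.

**Theorem 3.** *Fix $G$, $\delta\in(-d,d)$, and $\varepsilon\in(0,1)$. There exist an identified source $E_\delta$ and a model $g$ of $E_\delta$ with the following properties.*

1. *In every state and under every model, with probability at least $1-\varepsilon$, a signal announces a number within $\varepsilon$ of the state.*
2. *Let $\theta\in\mathbb R$, and let $B$ be any measurable event about the evidence. Suppose $B$ has probability tending to one under the Gaussian source in state $\theta$. Then $B$ has probability tending to one under $(E_\delta,g(\cdot|\theta+\delta))$.*

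**Theorem 4.** *Fix $G$, and let $U$ be sound and likelihood-based. For almost every true state $\theta$, the rule $U$ retains every point of $[\theta-d,\theta+d]$ under the Gaussian source. Prior-by-prior updating rules out every other point.*

RTZ's interval is therefore the smallest set of states that a sound likelihood-based rule can retain.

## 4 Asymptotic Estimate

Let $u$ be a strictly convex loss function minimized at zero. RTZ's Theorem 2 identifies the limit of the maxmin estimate as the solution $\gamma^*$ of

$$u(\gamma^*-\underline m)=u(\gamma^*-\overline m).$$

This typically differs from $\theta$. Their decision-maker accepts the error in order to guard against posteriors that she considers possible. Theorem 3 shows that each interior point of the interval is also the true state of an environment in which her estimate has the same limit.

**Corollary 1.** *Let an estimate depend only on the evidence, and suppose it converges in probability to a constant $\gamma$ under the Gaussian source in state $\theta$. For every $|\delta|<d$, it also converges in probability to $\gamma$ under $(E_\delta,g(\cdot|\theta+\delta))$. The supremum of its limiting losses over these environments is*

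$$\max\{u(\gamma-\underline m),\,u(\gamma-\overline m)\},$$

*which is uniquely minimized at $\gamma=\gamma^*$.*

In particular, a likelihood-based estimate that is consistent for the Gaussian source misses by exactly $|\delta|$, in the limit, in every state of the twin $E_\delta$.

## 5 Applications

### 5.1 Updating Source by Source

A decision-maker might apply maximum likelihood to each signal as it arrives, or otherwise keep track of which source supplied what. Call a rule *source-by-source* if its output is a function of the list $(\Lambda_E(x_1),\dots,\Lambda_E(x_N))$. The list determines the total evidence, so this class is larger. Dropping and soundness are defined as before.

Example 2 defeats these rules too, and a simpler twin construction determines what they can learn. Let $\mathbf 1\in\mathbb R^\Theta$ be the vector of ones, and define the Minkowski sum

$$\Gamma(\theta,Q)=\sum_xQ(x)\,\operatorname{conv}\{\ell/\ell(\theta):\ell\in L_E(x)\}.$$

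**Proposition 1.** *Let $E$ be finite and identified. Let $Q$ be a mixture of the distributions $f(\cdot|\theta_0)$, $f\in\mathcal F$, for some state $\theta_0$.*

1. *If $\mathbf 1$ lies in the relative interior of $\Gamma(\theta,Q)$, every sound source-by-source rule retains $\theta$.*
2. *There is a sound source-by-source rule, independent of $E$ and $Q$, that rules out $\theta$ whenever $\mathbf 1\notin\Gamma(\theta,Q)$.*

In the true state and model, likelihood ratios have mean one. The rule in part 2 keeps a state only if some interpretation of the signals approximately satisfies this restriction. The restriction involves an arithmetic mean across sources, whereas prior-by-prior updating uses a geometric mean.

### 5.2 How Much Ambiguity Prevents Learning?

Return to Example 1, and let the two possible accuracies be $0.6$ and $h\in(0.6,1)$. The state is $1$ and the true accuracy is $0.6$. The margin of the false state is

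$$v(0,Q)=0.4\log\frac h{1-h}-0.6\log\frac32,$$

which changes sign at $h^*\approx0.648$. The coordinate of $\Gamma(0,Q)$ corresponding to state $1$ ranges over an interval. Its upper end exceeds one, and its lower end is $0.9+0.4(1-h)/h$. Theorem 2 and Proposition 1 then determine whether a sound rule can drop the false state:

| | $h<h^*$ | $h^*<h<0.8$ | $h>0.8$ |
|---|---|---|---|
| Likelihood-based rules | yes | no | no |
| Source-by-source rules | yes | yes | no |

The data have the same distribution in all three columns, and majority vote identifies the state in each. Learning is prevented by the mere possibility that some reviewers are better than they actually are.

## 6 Discussion

**Updating Rule** Assumption 1 cannot simply be removed. For an identified source, a rule that reports a consistent estimator learns the state, and Cheng (2026) gives practical frequency-based procedures. Our results show what such success requires. A sound rule that discards a state with a positive margin must sometimes respond to an experiment that a coin toss prevented from being run.

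**Ambiguity Preferences** Theorems 1 and 3 concern only the distribution of evidence. They therefore apply to any output that depends only on evidence, including a conditional preference or a choice in a given decision problem. No attitude toward ambiguity is assumed.

**Domain** Soundness ranges over all identified sources, and our twins have large signal spaces. A decision-maker who knows that she will face only Gaussian sources need not be concerned about them. We have not resolved the boundary cases of Theorem 2 and Proposition 1. In the Gaussian model, we have not treated source-by-source rules or RTZ's indirectly observed signals.

## Appendix: Proofs

### Proof of Lemma 1

If $E$ is a branch of $E'$, then $L_{E'}(\iota(x))=cL_E(x)$. So a likelihood-based rule satisfies Assumption 1.

Conversely, suppose $L_{E_1}(x_1)=\kappa L_{E_2}(x_2)$ for some $\kappa>0$. Take disjoint copies of $X_1$ and $X_2$, identify $x_1$ with $x_2$ to form a signal $*$, and add a signal $\dagger$. For each pair of models with $f_1(x_1|\cdot)=\kappa f_2(x_2|\cdot)$, define

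$$f=\frac{f_1}{1+\kappa}\ \text{ on }X_1,\qquad f=\frac{\kappa f_2}{1+\kappa}\ \text{ on }X_2,\qquad f(\dagger|\cdot)=f(*|\cdot).$$

The two formulas agree at $*$, and $f$ is positive and sums to one in every state. Each model of $E_1$ and of $E_2$ belongs to some such pair. Both experiments are therefore branches of the resulting experiment $E$, and $U(E_1,x_1)=U(E,*)=U(E_2,x_2)$. $\square$

### Proof of Lemma 2

The likelihood set of a sample depends only on its vector $w$ of signal counts. Denote it by $L(w)$. There is a constant $C$, depending only on $E$, such that for every sample of size $n$,

$$\Big|\max_{\ell\in L(w)}\min_{t\ne\theta}\log\frac{\ell(\theta)}{\ell(t)}-n\,v(\theta,w/n)\Big|\le C. \tag{3}$$

Indeed, each assignment of models to the sample induces a map $\sigma$. Conversely, each $\sigma$ can be rounded to an assignment by changing each number $w_x\sigma(f|x)$ by at most one.

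The function $v(\theta,\cdot)$ is Lipschitz. The first claim now follows from (3), the strong law of large numbers, and Bayes' rule.

The function $v(\theta,\cdot)$ is also concave, since it maximizes a concave function over distributions on $X\times\mathcal F$ with marginal $Q$. If $E$ is identified, the distributions $f(\cdot|t)$, $t\in\Theta$, are distinct for each $f$. Taking $\sigma\equiv f$ and using the positivity of relative entropy gives

$$v(\theta,f(\cdot|\theta))>0. \tag{4}$$

By concavity, every zero of $v(\theta,\cdot)$ then lies on the boundary of the convex set $\{Q:v(\theta,Q)>0\}$. This boundary is null. $\square$

### Proof of Theorem 1

Write $X=\{0,\dots,J\}$. Positive margins imply $J\ge1$. We identify the count vector of a sample of size $n$ with its last $J$ coordinates. Let $B_\theta$ be its multinomial distribution under $Q_\theta$. Implicit constants below do not depend on $n$.

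**Step 1. Typical blocks.** Choose $\eta,c>0$ such that $v(\theta,Q)\ge2c$ whenever $\|Q-Q_\theta\|_\infty\le\eta$. Let $W_\theta$ be the set of count vectors whose frequencies are within $\eta$ of $Q_\theta$. By Hoeffding's inequality, after reducing $c$ if necessary,

$$B_\theta(W_\theta^{\,c})=O(e^{-cn}).$$

By (3), for large $n$ and each $w\in W_\theta$, some $\ell^*\in L(w)$ satisfies $\ell^*(t)<e^{-cn}\ell^*(\theta)$ for all $t\ne\theta$.

**Step 2. Copies.** For each $\theta$ and $w\in W_\theta$, form a finite list $(\ell_{\theta wz})_z$. It consists of every element of $L(w)$, followed by repetitions of $\ell^*$. Put

$$S_{\theta w}=\sum_z\ell_{\theta wz},\qquad r_{\theta w}(t)=\frac{S_{\theta w}(t)}{S_{\theta w}(\theta)}.$$

With sufficiently many repetitions,

$$r_{\theta w}(t)\le e^{-cn}\ \text{ for }t\ne\theta,\qquad \ell_{\theta wz}(t)\le\varepsilon S_{\theta w}(t)\ \text{ for all }z,t. \tag{5}$$

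The signals of $E'$ are the triples $(\theta,w,z)$. For positive weights $b_\theta(w)$ to be chosen, set

$$g(\theta,w,z\,|\,t)=b_\theta(w)\frac{\ell_{\theta wz}(t)}{S_{\theta w}(\theta)}.$$

Let $b_\theta=0$ outside $W_\theta$. In state $t$, the mass of the signals with count vector $w$ is

$$\tilde B_t(w)=\sum_\theta b_\theta(w)\,r_{\theta w}(t).$$

**Step 3. Matching moments.** Let $\psi_t(w)$ be the column vector of all monomials of degree at most two, including the constant, in the $J$ variables $(w-nQ_t)/\sqrt n$. Its entries are bounded by $n$ in absolute value. We seek vectors $\beta_\theta$ such that the weights

$$b_\theta(w)=B_\theta(w)\big(1+\psi_\theta(w)^\top\beta_\theta\big),\qquad w\in W_\theta,$$

satisfy $\sum_w\tilde B_t\psi_t=\sum_wB_t\psi_t$ for every $t$. This is the square linear system

$$\sum_\theta\Big(\sum_{w\in W_\theta}B_\theta\,r_{\theta w}(t)\,\psi_t\psi_\theta^\top\Big)\beta_\theta=\sum_{w\notin W_t}B_t\psi_t-\sum_{\theta\ne t}\sum_{w\in W_\theta}B_\theta\,r_{\theta w}(t)\,\psi_t,\qquad t\in\Theta.$$

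The right side is $O(ne^{-cn})$. By (5), the blocks with $\theta\ne t$ are $O(n^2e^{-cn})$.

The block with $\theta=t$ differs by $O(n^2e^{-cn})$ from $\sum_wB_t\psi_t\psi_t^\top$. By convergence of moments in the central limit theorem, this converges to the Gram matrix of the monomials under a Gaussian distribution. That distribution is nondegenerate because $Q_t$ has full support, so the Gram matrix is positive definite.

For large $n$ the system thus has a solution with $\beta_\theta=O(ne^{-cn})$. Fix $n$ so large that $|\psi_\theta^\top\beta_\theta|\le1/2$ everywhere and $2|\Theta|e^{-cn}\le\varepsilon$. The weights are then positive. The equation for the constant monomial says that $g(\cdot|t)$ sums to one. The other equations say that $\tilde B_t$ and $B_t$ have the same mean and covariance.

**Step 4. The other models.** Let the models of $E'$ be $g$ and all models obtained from $g$ by interchanging two signals $(\theta,w,z)$ and $(\theta,w,z')$. Part 2 follows from the second inequality in (5).

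The announcement is the first coordinate of the signal. Interchanges do not affect its distribution. In state $t$, it is wrong with probability

$$\sum_{\theta\ne t}\sum_wb_\theta(w)r_{\theta w}(t)\le2|\Theta|e^{-cn}\le\varepsilon.$$

Since $\varepsilon<1/2$, the most frequent announcement is a consistent estimator. This proves part 1.

The likelihood set of $(\theta,w,z)$ is exactly $\big(b_\theta(w)/S_{\theta w}(\theta)\big)L(w)$. Hence the evidence from $k$ signals of $E'$ is that of $L(w_1+\cdots+w_k)$.

**Step 5. Total variation.** We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) in the following form. Let a distribution on $\mathbb Z^J$ have finite support containing a point and its translates by the $J$ unit vectors. Then the probability mass function of a sum of $k$ independent draws differs from the normal density with the same mean and covariance by $o(k^{-J/2})$, uniformly on $\mathbb Z^J$.

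Both $B_t$ and $\tilde B_t$ are positive on $W_t$, so they satisfy the support condition if $n$ was chosen large. By Step 3, their $k$-fold convolutions differ uniformly by $o(k^{-J/2})$.

A ball of radius $A\sqrt k$ around the common mean contains $O(k^{J/2})$ lattice points. By Chebyshev's inequality, both convolutions put mass at most a constant times $A^{-2}$ outside it. Letting $k\to\infty$ and then $A\to\infty$ shows that their total variation distance tends to zero. In both experiments the evidence is the same function of the total count vector, so part 3 follows. $\square$

### Proof of Theorem 2

Fix $f\in\mathcal F$. Set $Q_\theta=Q$, and $Q_t=f(\cdot|t)$ for $t\ne\theta$. By (4), Theorem 1 applies. For a likelihood-based rule, the event in (1) depends only on the evidence. If its probability tends to one under $(E,Q)$, it does so along $N=nk$, and hence under $(E',g(\cdot|\theta))$. The same $O$ and $a$ work in both environments, which proves part 1. Part 2 follows from Lemma 2. $\square$

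### Proof of Theorem 3

For $e$ with density $q$, put

$$p_+=\Pr(e>\delta),\quad p_-=1-p_+,\quad A_+=\mathbb E(e-\delta)^+,\quad A_-=\mathbb E(\delta-e)^+.$$

The ratio $A_-/A_+$ is strictly increasing in $\delta$. By (2) and the symmetry of $q$, it lies strictly between $\underline\rho/\overline\rho$ and $\overline\rho/\underline\rho$. We can therefore choose $\alpha_0,\beta_0\in(\underline\rho,\overline\rho)$ with $\alpha_0A_+=\beta_0A_-$.

Let $\varepsilon'=\varepsilon/3$. Choose $R>\overline\rho$ so large that $\Pr(|\mathcal N(0,1/R)|>\varepsilon)\le\varepsilon'$. Define

$$n=\frac R{\alpha_0p_++\beta_0p_-},\qquad q_0=\int\phi_{\rho'}\,dG(\rho),\quad\text{where }\frac1{\rho'}=\frac1\rho-\frac1R.$$

Then $q_0*\phi_R=q$. The number $n$ need not be an integer.

**Step 1. Batches.** In state $t$, a *batch* consists of a center $y=t+\xi$, with $\xi\sim\mathcal N(0,1/R)$, and of the points $y-\delta+e$, where $e$ ranges over an independent Poisson process with intensity $nq_0$. The mean intensity of its points is $nq(x-t+\delta)$.

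Draw independent batches. Let $Y_j$ be the mean of the first $j$ centers. Pool the points $x_i$ of those batches, and put $c_i=x_i-Y_j$. Call $j$ *balanced* if there are at least three points, they are distinct, and the system

$$\alpha\,\#\{c_i>0\}+\beta\,\#\{c_i\le0\}=jR,\qquad\alpha\sum_ic_i^+=\beta\sum_i(-c_i)^+ \tag{6}$$

has a unique solution, which lies in $(\underline\rho,\overline\rho)^2$. Let $\tau$ be the first balanced $j$.

We claim that $\mathbb E\tau^2<\infty$. Divide (6) by $jn$. If its four coefficients are replaced by $p_+,p_-,A_+,A_-$, the system is nonsingular and its solution is $(\alpha_0,\beta_0)$. The points are almost surely distinct. So a large $j$ is balanced whenever the four coefficients are sufficiently close to these values.

Each coefficient is monotone in the centering point $Y_j$. When $|Y_j-t|\le\eta$, it lies between its values at the centering points $t-\eta$ and $t+\eta$. Those values are averages over i.i.d. batches and have finite moments of all orders. For small $\eta$, their means are as close as we wish to the required values. Sixth-moment bounds for these eight averages and for $Y_j$ give

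$$\Pr(\tau>j)\le\Pr(j\text{ is not balanced})=O(j^{-3}),$$

which proves the claim.

**Step 2. The model $g$.** Let $Y=Y_\tau$, and let $c=(\tau;c_1<\dots<c_M)$ record the centered points at time $\tau$. For fixed $j$, the mean $Y_j$ is independent of the deviations of the centers from $Y_j$ and of the Poisson processes. These determine the event $\{\tau=j\}$ and, on that event, $c$. Thus $c$ has a distribution $\nu$ that does not depend on $t$, and

$$Y\,|\,c\sim\mathcal N\big(t,1/(\tau R)\big).$$

For a profile $\rho\in[\underline\rho,\overline\rho]^M$, define

$$\ell_\rho(c,s)=\prod_i\phi_{\rho_i}(c_i+s),\qquad Z_c(\rho)=\int\ell_\rho(c,s)\,ds.$$

Let $(\alpha,\beta)$ solve (6), and let $\rho^*$ assign $\alpha$ to the positive $c_i$ and $\beta$ to the others. Then $\sum\rho_i^*=\tau R$ and $\sum\rho_i^*c_i=0$. Writing $Z_c^*=Z_c(\rho^*)$, we obtain

$$\ell_{\rho^*}(c,s)/Z_c^*=\phi_{\tau R}(s). \tag{7}$$

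In every state and under every model, the source $E_\delta$ is silent with probability $\varepsilon'$. Otherwise its signal is $(c,Y,\omega)$, where $\omega\in\mathbb R/\mathbb Z$ and $Y$ is the announcement. Under $g$, the pair $(c,Y)$ is drawn as above, and $\omega$ is independent and uniform. Conditional on the source not being silent, the density of $g$ with respect to $\nu(dc)\,dY\,d\omega$ is $\ell_{\rho^*}(c,Y-t)/Z_c^*$.

**Step 3. The other models.** By (7),

$$\frac{\partial\log Z_c}{\partial\rho_i}(\rho^*)=\frac12\Big(\frac1{\rho_i^*}-\frac1{\tau R}-c_i^2\Big).$$

This vanishes for at most one positive $c_i$ and at most one nonpositive $c_i$. Since $M\ge3$, the interior point $\rho^*$ is not critical. So there are profiles $\rho^-$ and $\rho^+$ with $Z_c(\rho^-)<Z_c^*<Z_c(\rho^+)$. We choose them measurably in $c$, as the first suitable elements of a countable dense set.

We define one model for each $\omega_0\in\mathbb R/\mathbb Z$ and each infinite sequence of precisions in $[\underline\rho,\overline\rho]$. Given $c$, let $\rho$ consist of the first $M$ terms of the sequence. Put $\tilde\rho=\rho^-$ if $Z_c(\rho)\ge Z_c^*$, and $\tilde\rho=\rho^+$ otherwise. Let $\lambda\in(0,1]$ solve

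$$\lambda Z_c(\rho)+(1-\lambda)Z_c(\tilde\rho)=Z_c^*. \tag{8}$$

Consider the half-open arc of length $\varepsilon'/M$ that starts at $\omega_0$. In the numerator of the density of $g$, replace $\rho^*$ by $\rho$ when $\omega$ lies in the first fraction $\lambda$ of this arc, and by $\tilde\rho$ when it lies in the rest. By (8), the new density integrates to one over $(Y,\omega)$, for every $c$ and $t$. It is therefore a model, and under it $c$ still has distribution $\nu$.

At a given signal $(c,Y,\omega)$, every model uses some profile. Every profile is used by some model, as we may take $\omega_0=\omega$. The likelihood set is thus proportional to

$$\Big\{t\mapsto\prod_i\phi_{\rho_i}(x_i-t):\rho\in[\underline\rho,\overline\rho]^M\Big\},\qquad x_i=c_i+Y.$$

Silence contributes only a constant factor. Hence the evidence from any number of signals of $E_\delta$ equals the evidence that the Gaussian source would give for their pooled points.

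**Step 4. Accuracy and identification.** Under every model, the distribution of $Y$ given $c$ is at least $(1-\varepsilon'/M)\,\mathcal N(t,1/(\tau R))$ as a measure. Together with the choice of $R$, this gives part 1.

The number $M$ is at least the size of the first batch, so $\nu(M\ge h)>0$ for all $h$. Choose $h_k\to\infty$ so slowly that $k\,\nu(M\ge h_k)\to\infty$. Among $k$ sources, take the median announcement of those with $M\ge h_k$. The number of such sources has the same distribution under every sequence of models, and it tends to infinity in probability.

Condition on which sources are silent and on the variables $c$. The selected announcements are then independent. For any $\eta>0$, each is below $t+\eta$ with probability at least $(1-1/h_k)\Phi(\eta\sqrt R)$, where $\Phi$ is the standard normal distribution function. The same bound holds for being above $t-\eta$. The bound converges to a number greater than $1/2$, so the median converges in probability to $t$. Thus $E_\delta$ is identified.

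**Step 5. Pooled batches resemble a Gaussian sample.** Let $t=\theta+\delta$, and let $\Pi_j$ be the unordered set of points in the first $j$ batches. We show that pooling leaves only a bounded divergence from independent sampling. Han and Niles-Weed (2024) study a related phenomenon for permutation mixtures. Here the Poisson batch sizes permit a direct calculation.

Given the centers, $\Pi_j$ is a Poisson process with intensity $\mu(x)=n\sum_{b\le j}q_0(x-\theta-\xi_b)$. Let $\Pi_j^\circ$ be a Poisson process with intensity $\mu^\circ(x)=\mathbb E\mu(x)=jnq(x-\theta)$. The relative entropy between Poisson processes with these intensities is

$$\int\Big(\mu\log\frac\mu{\mu^\circ}-\mu+\mu^\circ\Big)dx\le\int\frac{(\mu-\mu^\circ)^2}{\mu^\circ}\,dx.$$

Convexity of relative entropy and independence of the $\xi_b$ give the first inequality below. The second is the Cauchy–Schwarz inequality:

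$$D(\Pi_j\,\|\,\Pi_j^\circ)\le n\int\frac{\mathbb E\,q_0(x-\xi)^2}{q(x)}\,dx\le n\iint\frac{\mathbb E\,\phi_{\rho'}(x-\xi)^2}{\phi_\rho(x)}\,dx\,dG(\rho).$$

The inner Gaussian integral equals $R/(R-\rho)$. So the relative entropy is at most $C_0=nR/(R-\overline\rho)$, for every $j$.

Call a set of points *bad* if its evidence is not in $B$. The process $\Pi_j^\circ$ is a sample from the Gaussian source in state $\theta$, of independent Poisson size with mean $jn$. By hypothesis, $\pi_j^\circ=\Pr(\Pi_j^\circ\text{ is bad})\to0$. Let $\pi_j=\Pr(\Pi_j\text{ is bad})$. The data-processing inequality gives

$$\pi_j\log(1/\pi_j^\circ)\le C_0+\log2.$$

Hence $\pi_j\to0$.

**Step 6. From batches to sources.** Cut an infinite sequence of batches into consecutive segments by applying the stopping rule of Step 1 repeatedly. The segments are i.i.d., and they end at times $0=T_0<T_1<T_2<\cdots$. Let $K\sim\mathrm{Binomial}(k,1-\varepsilon')$ be independent of the batches. By Step 3, the evidence from $k$ signals drawn from $g(\cdot|t)$ is distributed as that of $\Pi_{T_K}$.

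The variable $T_K$ is distributed as a sum of $k$ i.i.d. variables with finite variance and mean $s=(1-\varepsilon')\mathbb E\tau>0$. Also, $\max_i\Pr(K=i)\le C_1/\sqrt k$ for some constant $C_1$. For fixed $j$, the events $\{T_i=j\}$ are disjoint, so

$$\Pr(T_K=j,\ \Pi_j\text{ is bad})\le C_1\pi_j/\sqrt k.$$

Sum over the $j$ with $|j-sk|\le A\sqrt k$, and apply Chebyshev's inequality to the rest. For some constant $C_2$,

$$\Pr(\Pi_{T_K}\text{ is bad})\le\frac{C_2}{A^2}+C_1(2A+1)\max_{|j-sk|\le A\sqrt k}\pi_j.$$

Letting $k\to\infty$ and then $A\to\infty$ proves part 2. $\square$

### Proof of Theorem 4

Fix a rational $\delta\in(-d,d)$. Suppose $U$ drops $\theta+\delta$ under the Gaussian source in state $\theta$. By Theorem 3, it also drops $\theta+\delta$ when that is the true state of $E_\delta$. The prior is equivalent to Lebesgue measure, so soundness confines such $\theta$ to a null set.

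Outside the union of these countably many null sets, $U$ retains a dense subset of $[\theta-d,\theta+d]$. By (1), the set of dropped states is open. Hence $U$ retains the whole closed interval.

For the second claim, take $b>\theta+d$. Almost surely,

$$\frac1N\max_{\rho}\sum_i\rho_i(x_i-b)\longrightarrow\overline\rho\,\mathbb E(x-b)^+-\underline\rho\,\mathbb E(b-x)^+<0.$$

So all posterior means are eventually below $b$. Symmetrically, they are eventually above any $b<\theta-d$. Posterior variances are at most $1/(N\underline\rho)$, and the claim follows. $\square$

### Proof of Corollary 1

Apply Theorem 3 to the event that the estimate lies within $\eta$ of $\gamma$, for each $\eta>0$. The limiting loss in $E_\delta$ is then $u(\gamma-\theta-\delta)$. By convexity and continuity, its supremum over $|\delta|<d$ is the stated maximum.

On $[\underline m,\overline m]$, the first term of the maximum increases strictly from $u(0)$, and the second decreases strictly to $u(0)$. Outside this interval, the maximum exceeds its value at the nearer endpoint. The unique minimizer is therefore the point where the two terms are equal. $\square$

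### Proof of Proposition 1

**Part 1.** The relative interior of a sum of convex sets is the sum of their relative interiors. A relative interior point of the convex hull of finitely many vectors is a strictly positive convex combination of all of them. So there are numbers $b_{x\ell}>0$, for $\ell\in L_E(x)$, with

$$\sum_xQ(x)\sum_\ell b_{x\ell}\,\ell=\mathbf 1,\qquad\sum_\ell b_{x\ell}\,\ell(\theta)=1\ \text{ for each }x. \tag{9}$$

A strictly positive vector lies in the convex hull of finitely many strictly positive rational vectors. We can thus write $b_{x\ell}=\sum_js_{xj}k_{xj\ell}$, a finite sum with $s_{xj}>0$ and positive integers $k_{xj\ell}$.

Fix an integer $M$. For each $(x,j)$, create a group of signals. For each $\ell$, the group contains $Mk_{xj\ell}$ signals whose likelihood under $g$ is $Q(x)s_{xj}\ell/M$. By the first equation in (9), $g$ is a model. Add all models obtained by interchanging two signals within a group.

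Every signal in group $(x,j)$ has evidence $\Lambda_E(x)$. By the second equation in (9), the groups indexed by $x$ have total probability $Q(x)$ in state $\theta$. So the list of evidence has exactly the same distribution under $g(\cdot|\theta)$ as under $(E,Q)$.

It remains to show that the new source is identified. Since $E$ is identified, the distributions $g(\cdot|t)$ are distinct. Their smallest pairwise total variation distance $\kappa$ does not depend on $M$. For large $M$, every model is within $\kappa/3$ of $g$ in every state. Estimate the state by the $t$ for which $g(\cdot|t)$ is closest to the empirical distribution. By the law of large numbers, this is consistent under every sequence of models. Soundness now forces the rule to retain $\theta$.

**Part 2.** Let $\hat Q_N$ be the empirical distribution of signals. The set

$$\Gamma(\theta,\hat Q_N)=\frac1N\sum_i\operatorname{conv}\{\ell/\ell(\theta):\ell\in L_E(x_i)\}$$

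depends only on the list of evidence. Say that $\theta$ *passes* if this set is within distance $N^{-1/4}$ of $\mathbf 1$. Let the rule return all distributions on the states that pass, or $\Delta(\Theta)$ if none does.

The map $\Gamma(\theta,\cdot)$ is Lipschitz in the Hausdorff metric, and $\hat Q_N-Q=O_p(N^{-1/2})$. With probability tending to one, the states that pass are therefore exactly those with $\mathbf 1\in\Gamma(\theta,Q)$.

If $Q=\sum_fG(f)f(\cdot|\theta_0)$, the convex weights $G(f)f(x|\theta_0)/Q(x)$ show that $\mathbf 1\in\Gamma(\theta_0,Q)$. So the true state passes with probability tending to one. The rule is thus sound, and it rules out every $\theta$ with $\mathbf 1\notin\Gamma(\theta,Q)$. $\square$
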